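\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amsthm,booktabs}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\nrm}[1]{\big\|#1\big\|_\infty}

\title{A Short Proof of Linear Convergence\\
for Entropy-Regularized Natural Policy Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropy-regularized natural policy gradient (NPG) is a basic model of policy
optimization in reinforcement learning. Cen, Cheng, Chen, Wei and Chi proved
that, in a tabular discounted Markov decision process, its soft Q-functions
and log policies converge linearly in the $\ell_\infty$ norm, with explicit
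constants. Their proof introduces an auxiliary sequence and solves an
inhomogeneous system of linear inequalities.

This paper derives the theorem from one scalar inequality. We exhibit a
potential that depends only on the current policy, dominates both errors, and
shrinks by the required factor in every iteration. Given the classical policy
improvement property, which we also prove, the contraction is a two-line
computation. The argument covers the whole range of learning rates, recovers
the original bound for Q-functions, and halves the original bound for log
policies. It also gives the guarantee for inexact policy evaluation with the
original error floor.
\end{abstract}

\tableofcontents

\section{Introduction}

Natural policy gradient (NPG) methods \citep{kakade2002} precondition the
policy gradient by the Fisher information matrix, and are often run with an
entropy bonus that keeps the policy random. For tabular softmax policies, the
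result is a multiplicative update whose largest step is soft policy iteration.
The aim of this paper is to make the global analysis of this update about as
short as that of policy iteration.

\subsection{Background and motivation}

Consider a Markov decision process (MDP) with discount factor $\gamma$ and
regularization parameter $\tau>0$. The main theorem of
\citet[Theorem~1]{cen2022} states that, for every learning rate
$0<\eta\le(1-\gamma)/\tau$, the soft Q-function and the log policy converge
entrywise at the rate $(1-\eta\tau)^t$. The bounds involve no distribution
mismatch coefficient, and they have been used in later work on regularization
error \citep{muller2024} and constrained MDPs \citep{lu2026}.

For soft policy iteration, where $\eta=(1-\gamma)/\tau$, the textbook analysis
of policy iteration applies. For smaller $\eta$, the new policy retains part of
the old one. This couples the policy error to the value error, and the
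normalizing constant of the update enters the recursion. The original proof is
largely devoted to handling this coupling.

\subsection{This paper}

\paragraph{Contributions.}
Let $D^\pi=Q_\tau^\star-Q_\tau^\pi$ and
$L^\pi=\tau(\log\pi_\tau^\star-\log\pi)$ be the two errors of a policy $\pi$.
We combine them by maximizing over a state and a \emph{pair} of actions:
\begin{equation}\label{eq:Phi}
  \Phi(\pi):=\max_{s\in\cS}\ \max_{a,b\in\cA}\
  \big\{L^\pi(s,a)-L^\pi(s,b)+D^\pi(s,b)\big\}.
\end{equation}
We show that $\Phi$ dominates both errors and that each NPG step
$\pi\mapsto\pi^+$ obeys
\[
  \Phi(\pi^+)\le(1-\eta\tau)\,\Phi(\pi).
\]
The difference between the two actions cancels the normalizing constant, and
the term $D^\pi(s,b)$ makes the recursion a convex combination. Theorems~1
and~2 of \citet{cen2022} follow, with their policy bounds improved by a factor
of two. To our knowledge, the potential \eqref{eq:Phi} and its contraction are
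new. The other ingredients are standard, and we prove them as well.

\paragraph{Comparisons with prior art.}
The closest argument is that of \citet{cen2022}. It follows an unnormalized
version $\xi^{(t)}$ of the policy and bounds $Q_\tau^{(t)}-\tau\log\xi^{(t)}$
from below by unrolling the iteration to time zero. This leaves a forcing term
in a two-dimensional linear system, and the term is still present in the
Lyapunov inequality of their Remark~3. \citet{zhan2023} extend this approach,
including the auxiliary sequence, to general convex regularizers. We keep two
observations of \citet{cen2022}: the Q-functions increase, and the logarithm of
the update is an averaging step. Table~\ref{tab:compare} shows what replaces
the rest.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
 & \citet{cen2022} & this paper\\
\midrule
auxiliary iterates & $\xi^{(t)}$ & none\\
key estimate & uses all earlier iterates & uses one step\\
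exact case & $2\times2$ system with a forcing term
           & $\Phi(\pi^+)\le(1-\eta\tau)\Phi(\pi)$\\
solved by & matrix geometric sum and inversion & iterating the inequality\\
inexact case & $3\times3$ system and its eigenvectors & one additive constant\\
\bottomrule
\end{tabular}
\caption{The two proofs compared. Both also use policy improvement and the
softmax form of the optimal policy.}
\label{tab:compare}
\end{table}

Short arguments are known for related statements. \citet{nanda2026} view NPG as
smoothed policy iteration applied to a running average of Q-functions, and
prove geometric convergence from monotonicity and contraction alone. Our proof
has the same spirit. Their theorem concerns the values of the unregularized
MDP, starts NPG from the uniform policy, and does not bound log policies.
\citet{lan2023} analyzes regularized policy mirror descent through a scalar
potential, namely a value gap plus a KL divergence, averaged over a stationary
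distribution of the optimal policy. \citet{chen2026} develop a potential of
this kind for temporal-difference critics and general state distributions.
These averaged analyses can give a smaller contraction factor than
$1-\eta\tau$, but their conclusions are not the entrywise inequalities
considered here.

\subsection{Other related works}

Policy improvement goes back to \citet{howard1960}; regularized versions appear
in \citet{haarnoja2018} and \citet{geist2019}. Removing an additive constant by
taking differences is the idea behind the span seminorm of dynamic programming
\citep{puterman1994}. \citet{liu2024} give elementary analyses of several
policy gradient methods, including the sharp local rate of regularized NPG.
\citet{liu2025} shift an initial value estimate by a constant to obtain a
one-sided inequality without changing the policies. Remark~\ref{rem:shift}
interprets $\Phi$ through a shift of a similar kind.

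\subsection{Notation}

Logarithms of vectors and inequalities between vectors are entrywise. For
distributions $p,q$ on $\cA$ we write
$\KL(p\,\|\,q)=\E_{a\sim p}[\log(p(a)/q(a))]$, which is nonnegative by Jensen's
inequality. Numbered results of \citet{cen2022} refer to the arXiv version.

\section{Model and algorithms}

\subsection{Problem settings}

\paragraph{Soft value functions.}
The MDP has finite state and action spaces $\cS$ and $\cA$, transition kernel
$P$, reward $r:\cS\times\cA\to\mathbb{R}$ and discount factor $\gamma\in[0,1)$.
Fix $\tau>0$. The soft value $V_\tau^\pi(s)$ of a policy $\pi$ is the
expectation of $\sum_{i\ge0}\gamma^i(r(s_i,a_i)-\tau\log\pi(a_i|s_i))$ along a
trajectory of $\pi$ started at $s$. Together with the soft Q-function, it
satisfies
\begin{subequations}\label{eq:bellman}
\begin{align}
  Q_\tau^\pi(s,a)&=r(s,a)+\gamma\,\E_{s'\sim P(\cdot|s,a)}
     \big[V_\tau^\pi(s')\big],\label{eq:Q}\\
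  V_\tau^\pi(s)&=\E_{a\sim\pi(\cdot|s)}
     \big[Q_\tau^\pi(s,a)-\tau\log\pi(a|s)\big].\label{eq:V}
\end{align}
\end{subequations}
A policy is called \emph{positive} if all its entries are positive. These are
exactly the policies that the softmax parameterization can represent.

\paragraph{The optimal policy.}
Let $\pi_\tau^\star$ be the optimal policy, with soft value function
$V_\tau^\star$ and soft Q-function $Q_\tau^\star$. We use the standard facts
\citep{nachum2017}
\begin{equation}\label{eq:opt}
  V_\tau^\pi\le V_\tau^\star\ \text{ for every }\pi,
  \qquad
  \tau\log\pi_\tau^\star(a|s)=Q_\tau^\star(s,a)-V_\tau^\star(s).
\end{equation}
They do not involve the algorithm, and Appendix~\ref{sec:prelim} recalls their
proof. The errors of a positive policy $\pi$ are
\[
  D^\pi:=Q_\tau^\star-Q_\tau^\pi,
  \qquad
  L^\pi:=\tau(\log\pi_\tau^\star-\log\pi).
\]
By \eqref{eq:Q} and \eqref{eq:opt}, we have $D^\pi\ge0$.

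\subsection{Algorithm: NPG methods with entropy regularization}

For a learning rate $0<\eta\le(1-\gamma)/\tau$, set
\begin{equation}\label{eq:ab}
  \beta:=\frac{\eta\tau}{1-\gamma}\in(0,1],\qquad \alpha:=1-\beta,
  \qquad\text{so that}\qquad \alpha+\beta\gamma=1-\eta\tau .
\end{equation}
The update studied by \citet[Algorithm~1]{cen2022} sends a positive policy
$\pi$ to the positive policy
\begin{equation}\label{eq:npg}
  \pi^+(a|s)=\frac{1}{Z(s)}\,\pi(a|s)^{\alpha}
  \exp\big(\beta\,Q_\tau^\pi(s,a)/\tau\big),
\end{equation}
where $Z(s)$ makes the entries sum to one. Starting from any positive
$\pi^{(0)}$, let $\pi^{(t+1)}=(\pi^{(t)})^+$. We write $Q_\tau^{(t)}$ and
$V_\tau^{(t)}$ for the soft Q-function and soft value function of $\pi^{(t)}$.

\subsection{A warm-up example: the bandit case}

Take one state and $\gamma=0$. Then $Q_\tau^\pi=r$ for every $\pi$, and
\eqref{eq:opt} and \eqref{eq:npg} give
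\[
  L^{\pi^+}(a)-L^{\pi^+}(b)=(1-\eta\tau)\big(L^\pi(a)-L^\pi(b)\big).
\]
Differences between actions therefore contract exactly, and there is no need
to estimate $Z$. Here $D^\pi=0$, so $\Phi(\pi)$ is the largest such difference.
Adding $D^\pi(s,b)$ in \eqref{eq:Phi} preserves the contraction in a general
MDP.

\section{Main results}

\subsection{Exact entropy-regularized NPG methods}

\begin{theorem}[Linear convergence with exact evaluation]\label{thm:exact}
Let $0<\eta\le(1-\gamma)/\tau$, and define
\[
  C_1:=\nrm{Q_\tau^\star-Q_\tau^{(0)}}
  +2\tau\Big(1-\frac{\eta\tau}{1-\gamma}\Big)
  \nrm{\log\pi_\tau^\star-\log\pi^{(0)}}.
\]
For every $t\ge0$, the iterates of \eqref{eq:npg} obey
\begin{subequations}
\begin{align}
  \nrm{Q_\tau^\star-Q_\tau^{(t+1)}}&\le\gamma\,C_1(1-\eta\tau)^t,
     \label{eq:mainQ}\\
  \nrm{\log\pi_\tau^\star-\log\pi^{(t+1)}}&\le\tau^{-1}C_1(1-\eta\tau)^t,
     \label{eq:mainpi}\\
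  \nrm{V_\tau^\star-V_\tau^{(t+1)}}&\le C_1(1-\eta\tau)^t.\label{eq:mainV}
\end{align}
\end{subequations}
\end{theorem}

Theorem~1 of \citet{cen2022} consists of \eqref{eq:mainQ} and of
\eqref{eq:mainpi} with $2C_1$ in place of $C_1$. The hypotheses and the
constant $C_1$ are the same. The value bound \eqref{eq:mainV} is a byproduct of
the proof, which is given in Section~\ref{sec:exact}.

\subsection{Approximate entropy-regularized NPG methods}

Suppose now that iteration $t$ applies \eqref{eq:npg} with an estimate
$\widehat Q_\tau^{(t)}$ in place of $Q_\tau^{(t)}$.

\begin{theorem}[Linear convergence with inexact evaluation]\label{thm:inexact}
Let $0<\eta\le(1-\gamma)/\tau$, and assume that
$\nrm{\widehat Q_\tau^{(t)}-Q_\tau^{(t)}}\le\delta$ for all $t\ge0$. Then the
three bounds of Theorem~\ref{thm:exact} hold with $C_1(1-\eta\tau)^t$ replaced
by $C_1(1-\eta\tau)^t+C_2$, where
\[
  C_2:=\frac{2\delta}{1-\gamma}\Big(1+\frac{\gamma}{\eta\tau}\Big).
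\]
\end{theorem}

This contains Theorem~2 of \citet{cen2022}, with the same $C_2$ and with the
policy bound again halved. The proof is in Section~\ref{sec:inexact}.

\section{Analysis}

\subsection{Main pillars for the convergence analysis}

\paragraph{The potential dominates the errors.}
The first lemma holds for any positive policy, whether or not it is an iterate.

\begin{lemma}[Error bounds]\label{lem:dominate}
Every positive policy $\pi$ satisfies
\[
  \nrm{L^\pi}\le\Phi(\pi),\qquad
  \nrm{V_\tau^\star-V_\tau^\pi}\le\Phi(\pi),\qquad
  \nrm{D^\pi}\le\gamma\,\Phi(\pi).
\]
\end{lemma}

\begin{proof}
Fix $s$. Since $\pi(\cdot|s)$ and $\pi_\tau^\star(\cdot|s)$ both sum to one,
\[
  \min_b L^\pi(s,b)\le0\le\max_a L^\pi(s,a).
\]
Each entry of $|L^\pi(s,\cdot)|$ is thus at most
$\max_aL^\pi(s,a)-\min_bL^\pi(s,b)$, which is at most $\Phi(\pi)$ because
$D^\pi\ge0$. Next, choosing $a$ with $L^\pi(s,a)\ge0$ in \eqref{eq:Phi} shows
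that $D^\pi(s,b)-L^\pi(s,b)\le\Phi(\pi)$ for all $b$. By \eqref{eq:V} and
\eqref{eq:opt},
\[
  0\le V_\tau^\star(s)-V_\tau^\pi(s)
  =\E_{b\sim\pi(\cdot|s)}\big[D^\pi(s,b)-L^\pi(s,b)\big]\le\Phi(\pi).
\]
Finally, \eqref{eq:Q} gives
$\nrm{D^\pi}\le\gamma\nrm{V_\tau^\star-V_\tau^\pi}$.
\end{proof}

\paragraph{Policy improvement.}
The second lemma is known: it is a consequence of the performance improvement
identity of \citet[Lemma~1]{cen2022}. We need only the sign of the improvement,
which has a direct proof.

\begin{lemma}[Monotonicity]\label{lem:mono}
The update \eqref{eq:npg} satisfies $D^{\pi^+}\le D^\pi$.
\end{lemma}

\begin{proof}
Taking logarithms in \eqref{eq:npg} and rearranging in two ways gives
\begin{equation}\label{eq:two}
  \beta\big(Q_\tau^\pi-\tau\log\pi\big)=\tau\log Z-\tau\log\frac{\pi}{\pi^+},
  \qquad
  \beta\big(Q_\tau^\pi-\tau\log\pi^+\big)
     =\tau\log Z+\alpha\tau\log\frac{\pi^+}{\pi}.
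\end{equation}
Average the first identity over $\pi(\cdot|s)$ and the second over
$\pi^+(\cdot|s)$. As KL divergences are nonnegative,
\begin{equation}\label{eq:sandwich}
  V_\tau^\pi(s)\le\frac{\tau}{\beta}\log Z(s)
  \le\E_{a\sim\pi^+(\cdot|s)}\big[Q_\tau^\pi(s,a)-\tau\log\pi^+(a|s)\big].
\end{equation}
Let $m:=\min_s\big(V_\tau^{\pi^+}(s)-V_\tau^\pi(s)\big)$, so that
$Q_\tau^{\pi^+}-Q_\tau^\pi\ge\gamma m$ by \eqref{eq:Q}. Subtracting
\eqref{eq:sandwich} from \eqref{eq:V}, written for $\pi^+$, yields
\begin{equation}\label{eq:min}
  V_\tau^{\pi^+}(s)-V_\tau^\pi(s)
  \ge\E_{a\sim\pi^+(\cdot|s)}\big[Q_\tau^{\pi^+}(s,a)-Q_\tau^\pi(s,a)\big]
  \ge\gamma m
\end{equation}
for all $s$. Hence $m\ge\gamma m$, so $m\ge0$ and
$Q_\tau^{\pi^+}\ge Q_\tau^\pi$.
\end{proof}

\subsection{Analysis of exact entropy-regularized NPG methods}
\label{sec:exact}

\paragraph{Step 1: the potential contracts.}
Write $L,D$ for the errors of $\pi$ and $L^+,D^+$ for those of $\pi^+$. By
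\eqref{eq:opt} and \eqref{eq:npg},
\begin{equation}\label{eq:L}
  L^+(s,a)=\alpha L(s,a)+\beta D(s,a)+c(s),
\end{equation}
where $c(s)=\tau\log Z(s)-\beta V_\tau^\star(s)$ is the same for all actions.
Fix a state and omit it from the notation. Since $D^+\le D$ by
Lemma~\ref{lem:mono}, any two actions $a,b$ satisfy
\begin{align}
  L^+(a)-L^+(b)+D^+(b)
  &\le\alpha\big[L(a)-L(b)\big]+\beta\big[D(a)-D(b)\big]+D(b)\notag\\
  &=\alpha\big[L(a)-L(b)+D(b)\big]+\beta D(a).\label{eq:key}
\end{align}
Maximize over $s,a,b$, and then use Lemma~\ref{lem:dominate} and \eqref{eq:ab}:
\begin{equation}\label{eq:contract}
  \Phi(\pi^+)\le\alpha\,\Phi(\pi)+\beta\nrm{D^\pi}
  \le(1-\eta\tau)\,\Phi(\pi).
\end{equation}

\paragraph{Step 2: the initial value.}
The definition \eqref{eq:Phi} gives $\Phi(\pi)\le\nrm{D^\pi}+2\nrm{L^\pi}$. By
the first inequality in \eqref{eq:contract}, therefore,
\[
  \Phi(\pi^{(1)})\le\nrm{D^{\pi^{(0)}}}+2\alpha\nrm{L^{\pi^{(0)}}}=C_1 .
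\]
Applying \eqref{eq:contract} $t$ more times gives
$\Phi(\pi^{(t+1)})\le C_1(1-\eta\tau)^t$. Lemma~\ref{lem:dominate} converts this
into the three bounds of Theorem~\ref{thm:exact}. \qed

\begin{remark}\label{rem:shift}
The following description of $\Phi$ is not needed for the proof, but it explains
the relation to the original argument. A policy determines its logits only up
to a shift at each state. Among all shifts of $\tau\log\pi$, the largest one
lying below $Q_\tau^\pi$ is
\[
  \theta^\pi(s,a)=\tau\log\pi(a|s)
  +\min_b\big\{Q_\tau^\pi(s,b)-\tau\log\pi(b|s)\big\},
\]
and \eqref{eq:opt} shows that $\Phi(\pi)=\nrm{Q_\tau^\star-\theta^\pi}$. The
quantity $\nrm{Q_\tau^\star-\tau\log\xi^{(t)}}$ of \citet{cen2022} has the same
form, but its shift is chosen at time zero and then propagated. Their forcing
term accounts for the possibility that $\tau\log\xi^{(t)}$ exceeds
$Q_\tau^{(t)}$, which the choice of $\theta^\pi$ rules out.
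\end{remark}

\subsection{Analysis of approximate entropy-regularized NPG methods}
\label{sec:inexact}

Let $\pi^+$ and $Z$ be given by \eqref{eq:npg} with $Q_\tau^\pi+e$ in place of
$Q_\tau^\pi$, where $\|e\|_\infty\le\delta$. Lemma~\ref{lem:dominate} applies
unchanged.

\paragraph{Step 1: approximate monotonicity.}
The identities \eqref{eq:two} hold with $Q_\tau^\pi+e$ in place of
$Q_\tau^\pi$, so \eqref{eq:sandwich} becomes
\[
  V_\tau^\pi(s)-\delta\le\frac{\tau}{\beta}\log Z(s)
  \le\E_{a\sim\pi^+(\cdot|s)}\big[Q_\tau^\pi(s,a)-\tau\log\pi^+(a|s)\big]
  +\delta .
\]
The subtraction in \eqref{eq:min} now gives $m\ge\gamma m-2\delta$.
Consequently,
\[
  D^+\le D-\gamma m\le D+\frac{2\gamma\delta}{1-\gamma}.
\]

\paragraph{Step 2: contraction up to an additive constant.}
The right side of \eqref{eq:L} gains the term $-\beta e(s,a)$. Together with
Step~1, this increases the right side of \eqref{eq:key} by at most
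$2\beta\delta+\frac{2\gamma\delta}{1-\gamma}=\eta\tau C_2$. Hence
\[
  \Phi(\pi^+)\le\alpha\,\Phi(\pi)+\beta\nrm{D^\pi}+\eta\tau C_2
  \le(1-\eta\tau)\,\Phi(\pi)+\eta\tau C_2 .
\]
As before, the first inequality gives
$\Phi(\pi^{(1)})\le C_1+\eta\tau C_2\le C_1+C_2$. The second gives
$\Phi(\pi^+)-C_2\le(1-\eta\tau)(\Phi(\pi)-C_2)$. It follows that
$\Phi(\pi^{(t+1)})\le C_1(1-\eta\tau)^t+C_2$, and Lemma~\ref{lem:dominate}
completes the proof of Theorem~\ref{thm:inexact}. \qed

\section{Discussions}

The global linear convergence of entropy-regularized NPG follows from policy
improvement and the computation \eqref{eq:key}. We end with one further
consequence and one limitation.

\begin{itemize}
\item \emph{Varying learning rates.} The potential depends neither on $\eta$
nor on past iterates. With exact evaluation and any learning rates
$\eta_k\in(0,(1-\gamma)/\tau]$, even adaptively chosen ones,
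\eqref{eq:contract} gives
$\Phi(\pi^{(t)})\le\Phi(\pi^{(0)})\prod_{k<t}(1-\eta_k\tau)$. All three errors
therefore tend to zero whenever $\sum_k\eta_k=\infty$.

\item \emph{Local rates.} The inequality \eqref{eq:contract} does not capture
the faster convergence near the optimum. In particular, we have not revisited
the separate local quadratic result for soft policy iteration
\citep[Theorem~3]{cen2022}; see \citet{liu2024} for a concise local analysis.
\end{itemize}

\begin{thebibliography}{99}

\bibitem[Cen et~al.(2022)]{cen2022}
Cen, S., Cheng, C., Chen, Y., Wei, Y., and Chi, Y. (2022).
Fast global convergence of natural policy gradient methods with entropy
regularization. \emph{Operations Research}, 70(4):2563--2578.
arXiv:2007.06558.

\bibitem[Chen et~al.(2026)]{chen2026}
Chen, Q., Li, W., Sun, Y., and Wei, K. (2026).
Fast regularized policy mirror descent with one-step TD updates.
arXiv:2609.39837.

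\bibitem[Geist et~al.(2019)]{geist2019}
Geist, M., Scherrer, B., and Pietquin, O. (2019).
A theory of regularized Markov decision processes.
In \emph{International Conference on Machine Learning}.

\bibitem[Haarnoja et~al.(2018)]{haarnoja2018}
Haarnoja, T., Zhou, A., Abbeel, P., and Levine, S. (2018).
Soft actor-critic: Off-policy maximum entropy deep reinforcement learning with
a stochastic actor. In \emph{International Conference on Machine Learning}.

\bibitem[Howard(1960)]{howard1960}
Howard, R.~A. (1960).
\emph{Dynamic Programming and Markov Processes}. MIT Press.

\bibitem[Kakade(2002)]{kakade2002}
Kakade, S.~M. (2002).
A natural policy gradient.
In \emph{Advances in Neural Information Processing Systems 14}.

\bibitem[Lan(2023)]{lan2023}
Lan, G. (2023).
Policy mirror descent for reinforcement learning: Linear convergence, new
sampling complexity, and generalized problem classes.
\emph{Mathematical Programming}, 198:1059--1106.

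\bibitem[Liu et~al.(2024)]{liu2024}
Liu, J., Li, W., and Wei, K. (2024).
Elementary analysis of policy gradient methods. arXiv:2404.03372.

\bibitem[Liu et~al.(2025)]{liu2025}
Liu, J., Li, W., and Wei, K. (2025).
On the convergence of policy mirror descent with temporal difference
evaluation. arXiv:2509.18822.

\bibitem[Lu et~al.(2026)]{lu2026}
Lu, M., Lin, M.~Q., Chen, M., and Vaswani, S. (2026).
Last-iterate convergence for constrained MDPs: From dual descent to
primal-dual. arXiv:2610.39524.

\bibitem[M\"uller and Cayci(2024)]{muller2024}
M\"uller, J. and Cayci, S. (2024).
Optimal rates of convergence for entropy regularization in discounted Markov
decision processes. arXiv:2406.04163.

\bibitem[Nachum et~al.(2017)]{nachum2017}
Nachum, O., Norouzi, M., Xu, K., and Schuurmans, D. (2017).
Bridging the gap between value and policy based reinforcement learning.
In \emph{Advances in Neural Information Processing Systems 30}.

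\bibitem[Nanda and Chen(2026)]{nanda2026}
Nanda, P. and Chen, Z. (2026).
Natural policy gradient as doubly smoothed policy iteration: A Bellman-operator
framework. arXiv:2605.10671.

\bibitem[Puterman(1994)]{puterman1994}
Puterman, M.~L. (1994).
\emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}.
Wiley.

\bibitem[Zhan et~al.(2023)]{zhan2023}
Zhan, W., Cen, S., Huang, B., Chen, Y., Lee, J.~D., and Chi, Y. (2023).
Policy mirror descent for regularized reinforcement learning: A generalized
framework with linear convergence.
\emph{SIAM Journal on Optimization}, 33(2):1061--1091. arXiv:2105.11066.

\end{thebibliography}

\appendix

\section{Preliminaries}\label{sec:prelim}

We recall the standard proof of \eqref{eq:opt}, which \citet{cen2022} also take
from \citet{nachum2017}. The map $\mathcal{T}$ on $\mathbb{R}^{\cS}$ defined by
\[
  (\mathcal{T}V)(s)=\tau\log\sum_{a}
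  \exp\Big(\frac{r(s,a)+\gamma\,\E_{s'\sim P(\cdot|s,a)}[V(s')]}{\tau}\Big)
\]
is monotone and satisfies $\mathcal{T}(V+c)=\mathcal{T}V+\gamma c$ for constants
$c$. It is therefore a $\gamma$-contraction in the $\ell_\infty$ norm and has a
fixed point $\overline V$. Put
\[
  \overline Q(s,a)=r(s,a)+\gamma\,\E_{s'\sim P(\cdot|s,a)}[\overline V(s')],
  \qquad
  \overline\pi(a|s)=\exp\big((\overline Q(s,a)-\overline V(s))/\tau\big).
\]
The fixed-point equation says that $\overline\pi$ is a policy. Let $\pi$ be any
policy, let $P_\pi$ be its state transition matrix, and set
$k(s)=\KL(\pi(\cdot|s)\,\|\,\overline\pi(\cdot|s))$. Averaging the identity
$\overline V=\overline Q-\tau\log\overline\pi$ over $\pi(\cdot|s)$ and using
\eqref{eq:bellman}, we obtain
\[
  \overline V-V_\tau^\pi=\tau k+\gamma P_\pi\big(\overline V-V_\tau^\pi\big),
  \qquad\text{hence}\qquad
  \overline V-V_\tau^\pi=\tau\sum_{i\ge0}(\gamma P_\pi)^i k\ \ge0 .
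\]
Equality holds at all states exactly when $\pi=\overline\pi$. Thus
$\overline\pi$ is the unique optimal policy, $V_\tau^\star=\overline V$ and
$Q_\tau^\star=\overline Q$, which proves \eqref{eq:opt}.

\end{document}
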